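# SHARP NAGAEV BOUNDS FOR NONCONVEX MOMENTUM: RESONANCE, QUADRATIC DOMINATION AND DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case quantiles of the average squared gradient of stochastic momentum on smooth nonconvex objectives under conditional second and $p$th moments, $p>2$. The upper bound holds for every momentum $\beta<1$ and every effective stepsize $\alpha\le1/L$. Once the horizon exceeds a fixed multiple of the relaxation time, each of its four terms is attained up to a constant depending only on $p$. The existing Nagaev bound requires $\alpha\le(1-\beta)/(8L)$ and carries a logarithm on the variance floor; we remove both. We then prove a deterministic comparison on a region containing the earlier stepsize range. For every error sequence, the average squared gradient on any smooth objective is at most a transient plus the same statistic on one quadratic, with coefficient one. This yields the improved confidence bound without a martingale assumption, for additive causal noise, all summable linear filters and a class of state-dependent gradient fields.

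## 1 INTRODUCTION

Momentum (Polyak, 1964) gives stochastic gradient descent a second time scale, the memory of its gradient average. With only finitely many noise moments, a run can be spoiled by one large error or by many moderate errors that act together. What is the exact price of a confidence guarantee for the whole run, and does that price depend on the errors being martingale differences?

The closest result is Theorem 2.1 of Anonymous (2026). For martingale noise and $\alpha\le(1-\beta)/(8L)$, it bounds the average squared gradient $A_T$, with probability $1-\delta$, by
$$C_p\Big\{\frac{\Delta}{\alpha T}+L\alpha\Big[\sigma^2\log\frac6\delta+\nu_p^2T^{2/p-1}\delta^{-2/p}\Big]\Big\}.$$
That paper matches the last term from below. For SGD without momentum, Wu (2026) replaces $L\alpha\sigma^2\log(6/\delta)$ by $L\alpha\sigma^2+\sigma^2\log(6/\delta)/T$, and also allows distance-dependent moments. The latter form was known for sub-Gaussian SGD (Liu et al., 2023). Other momentum guarantees concern expectations or fractional moments (Liu et al., 2020; Liu, 2026), or assume light tails (Li & Orabona, 2020).

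Dependent errors have needed separate arguments. Anonymous (2026) treats additive causal noise by a martingale–coboundary decomposition, which for polynomial filters needs decay exponent above $3/2$, and leaves state-dependent nonmartingale noise open. Koloskova et al. (2023) bound expected stationarity of gradient descent under linearly correlated noise through noise sums over windows of length $1/(L\alpha)$. Qiu et al. (2024) use time windows for almost-sure convergence with momentum.

**Contributions.** **Main result: the exact order of the confidence cost.** Theorem 2.1 holds for all $\beta<1$ and $\alpha\le1/L$, and Theorem 2.2 matches the entire bound. Under the earlier stepsize cap, the result extends Wu's formula to momentum. Far beyond the cap that formula is false, because resonance amplifies the transient and the logarithmic term. It leaves the variance floor and the rare-shock term unchanged.

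**Extension 1: a quadratic dominates every path.** Theorem 3.1 makes no assumption on the errors. It reduces the nonconvex problem to a linear filter, with a loss factor on the noise term that tends to one for small steps. Proposition 3.2 shows that its stepsize region has the largest possible order.

**Extension 2: the same bound under dependence.** Theorems 4.1 and 4.2 give the improved Nagaev bound for causal and state-dependent noise, with constants uniform in momentum.

**Complementary approaches.** Clipping achieves logarithmic confidence costs by changing the update (Nguyen et al., 2023). Markovian sampling has been studied through mixing times (Duchi et al., 2012; Even, 2023), including high-probability bounds under the Polyak–Łojasiewicz condition (Sarkar et al., 2026). Here the update is unchanged and the objective is only smooth and bounded below.

Table 1: Nagaev bounds for $A_T$. The quantities $\chi$ and $\tau$ are defined in (2). The variance cost is displayed for $T\ge\tau$.

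| Result | Algorithm and noise | Variance cost |
|---|---|---|
| Anonymous (2026), Thm. 2.1 | Momentum, $L\alpha\le(1-\beta)/8$; martingale | $L\alpha\sigma^2\log(e/\delta)$ |
| Wu (2026) | SGD; martingale | $L\alpha\sigma^2+\sigma^2\log(e/\delta)/T$ |
| Theorems 2.1–2.2 | Momentum, $L\alpha\le1$; martingale | $L\alpha\sigma^2+(1+\chi)\sigma^2\log(e/\delta)/T$, sharp |
| Theorems 4.1–4.2 | Momentum, $\chi\le1/3$; dependent | $L\alpha\sigma^2+\sigma^2\log(e/\delta)/T$ |

## 2 SETTING AND A SHARP CONFIDENCE BOUND FOR EVERY MOMENTUM

Throughout, $F:\mathbb R^d\to\mathbb R$ is bounded below by $F_\star$ and $\nabla F$ is $L$-Lipschitz, $L>0$. The starting point $x_1$ is deterministic and $\Delta=F(x_1)-F_\star$. For $\alpha>0$ and $0\le\beta<1$, the method is
$$m_t=\beta m_{t-1}+(1-\beta)(G_t+\xi_t),\qquad x_{t+1}=x_t-\alpha m_t,\qquad m_0=0,\qquad G_t=\nabla F(x_t).\tag{1}$$
We write $|\cdot|$ for the Euclidean norm and $\|v\|^2=\sum_{t=1}^T|v_t|^2$ for a path. Applied to a linear map, $\|\cdot\|$ is the operator norm. Put
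$$A_T=\frac{\|G\|^2}T,\qquad a=L\alpha,\qquad \chi=L\alpha\,\frac{1+\beta}{1-\beta},\qquad \tau=\frac1{L\alpha}+\frac{1+\beta}{1-\beta}=\frac{1+\chi}a.\tag{2}$$
The relaxation time $\tau$ is the sum of the two time scales of the method, and $\chi$ is their ratio. In probabilistic statements the errors are adapted to a filtration $(\mathcal F_t)$, and $\mathbb E_t$ denotes conditional expectation. Constants $C_p,c_p>0$ depend only on $p$ and may change between occurrences.

**Theorem 2.1** (Finite-moment bound for all momenta). *Let $p>2$ and suppose that almost surely*
$$\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}|\xi_t|^2\le\sigma^2,\qquad \mathbb E_{t-1}|\xi_t|^p\le\nu_p^p.\tag{3}$$
*For all $\alpha\le1/L$, $\beta\in[0,1)$, $T\ge1$ and $\delta\in(0,1)$, we have $A_T\le C_pB_T$ with probability at least $1-\delta$, where*
$$\boxed{B_T=\frac{\tau L\Delta}T+L\alpha\Big[\sigma^2+\frac{\min\{\tau,T\}}T\,\sigma^2\log\frac e\delta+\min\Big\{\nu_p^2T^{2/p-1}\delta^{-2/p},\ \frac{\sigma^2}\delta\Big\}\Big].}\tag{4}$$

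No stepsize range valid for all $\beta$ can be more than twice as large, since gradient descent on $Lx^2/2$ diverges for $\alpha>2/L$. The next result shows that no term of (4) can be reduced.

**Theorem 2.2** (Matching lower bound). *Let $p>2$, $\alpha\le1/L$, $\beta\in[0,1)$, $\Delta\ge0$, $0\le\sigma\le\nu_p$, $T\ge150\tau$ and $0<\delta\le1/8$. For $F(x)=Lx^2/2$ on $\mathbb R$, there are a starting point with gap at most $\Delta$ and iid errors satisfying (3) such that $\Pr\{A_T\ge c_pB_T\}>\delta$.*

The condition $\sigma\le\nu_p$ loses nothing, by Jensen's inequality. The noise law in Theorem 2.2 may depend on $T$ and $\delta$.

The earlier cap $\alpha\le(1-\beta)/(8L)$ implies $\chi\le1/4$. Whenever $\chi\le1$, we have $B_T\le2\mathcal N_T(\sigma,\nu_p)$, where
$$\mathcal N_T(\sigma,\nu)=\frac\Delta{\alpha T}+\frac{\sigma^2\log(e/\delta)}T+L\alpha\big[\sigma^2+\nu^2T^{2/p-1}\delta^{-2/p}\big].\tag{5}$$
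For large $\chi$ and $T\ge\tau$, the first two terms of (5) must be multiplied by $1+\chi$. In the range of Theorem 2.2, steps beyond order $(1-\beta)/L$ are therefore safe but cannot improve the worst-case order.

As an example, fix the problem parameters and take $p=4$, $\delta=1/T$, $\alpha\asymp T^{-1/2}$ and $1-\beta\gtrsim T^{-1/2}$. Then (4) gives $A_T=O(T^{-1/2})$. The earlier bound, where it applies, gives $O(T^{-1/2}\log T)$.

**Why the stepsize need not shrink with momentum.** Descent along the usual virtual iterate incurs an error quadratic in $\chi$, which forces $\chi$ to be bounded. We combine the mechanical energy of the heavy ball with a gradient–momentum cross term, and the error becomes linear in $\chi$. Both ingredients are classical (Zavriev & Kostyuk, 1993; Gadat et al., 2018). With the weights in Lemma A.1, squared noise enters with coefficient $4L\alpha$ for every $\beta$. We then stop the sum of stored and dissipated energy, as Wu (2026) does for SGD. Appendices A and B contain the proofs.

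## 3 ARBITRARY NOISE: DOMINATION BY A QUADRATIC

Fix vectors $\xi_1,\dots,\xi_T$. They may be biased, dependent, or generated from the iterates. Run (1) a second time with the same $\alpha$, $\beta$ and realized errors, on the objective $\lambda|x|^2/2$ started at zero. Let $Q_T(\lambda)$ be the average squared gradient of this second run. It is an explicit quadratic form in the errors.

**Theorem 3.1** (Pathwise quadratic domination). *Let $1/3\le\rho<1$ and $\chi\le(1-\rho)^2/(1+\rho)$. For every objective in Section 2, every $T$ and every error sequence,*
$$A_T\le\frac{2\Delta}{(1-\rho)\alpha T}+Q_T(L/\rho),\qquad Q_T(L/\rho)\le\Big(\frac{2-\rho}\rho\Big)^2Q_T(L).\tag{6}$$
*In particular, $\chi\le1/3$ implies $A_T\le3\Delta/(\alpha T)+Q_T(3L)$.*

The objective $L|x|^2/2$, started at zero, is admissible and has $A_T=Q_T(L)$. Hence, for each fixed law of the error sequence, every worst-case quantile of $A_T$ equals the corresponding quantile of $Q_T(L)$, up to the transient and a factor of at most $25$. For $\chi\le2/9$, the choice $\rho=1-\sqrt{2\chi}$ reduces this factor to $1+O(\sqrt\chi)$. A bounded factor is impossible when $\chi$ is unbounded.

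**Proposition 3.2** (Range of the comparison). *For $\alpha\le1/L$, every error sequence satisfies*
$$A_T\le\frac{8\tau L\Delta}T+128(1+\chi)Q_T(L).\tag{7}$$
*For every such $\alpha$ and $\beta$, there are an objective with $\Delta=0$ and a bounded error sequence for which $\lim_{T\to\infty}A_T/Q_T(L)\ge\chi/16$.*

**Why the noise disappears.** Subtracting the two runs cancels $\xi_t$ exactly, leaving a momentum recursion driven by the difference of their gradients. Along this recursion we track the upper envelope
$$\Phi(z)=\max_v\{F(z+v)-\lambda|v|^2/2\},\qquad\lambda>L.$$
Its decrease pays for the difference of the two squared gradient norms.

Subtracting a linear response is familiar from stochastic PDEs (Da Prato & Debussche, 2002), and the envelope is that of Lasry & Lions (1986). Lower Moreau envelopes are standard potentials in weakly convex optimization (Davis & Drusvyatskiy, 2019; Mai & Johansson, 2020). The windowed bound of Koloskova et al. (2023) is the nearest precursor of (6) that we know; it has no momentum and does not give a comparison with coefficient one. Appendix C proves both statements.

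## 4 NAGAEV BOUNDS BEYOND MARTINGALE DIFFERENCES

Consider first additive errors $\xi_t=H(\dots,\varepsilon_{t-1},\varepsilon_t)$ with iid innovations. Let $\xi_j^*$ be $\xi_j$ with $\varepsilon_0$ replaced by an independent copy. The dependence coefficients of Wu (2005) are $\vartheta_q(j)=\|\xi_j-\xi_j^*\|_{L^q}$.

**Theorem 4.1** (Additive causal noise). *Let $\xi_0$ be centered and in $L^p$, $p>2$, and suppose that*
$$\sigma=\sum_{j\ge0}\vartheta_2(j),\qquad \nu=\sum_{j\ge0}\min\{j+1,T\}^{1/2-1/p}\,\vartheta_p(j)$$
*are finite. If $\chi\le1/3$, then for every $\delta\in(0,1)$, $A_T\le C_p\mathcal N_T(\sigma,\nu)$ with probability at least $1-\delta$.*

No conditional moment bound is needed. Summability of $\vartheta_p$ alone gives the rate $T^{-1/2}$ at fixed confidence for $\alpha\asymp T^{-1/2}$.

Theorem 4.2 of Anonymous (2026) also assumes that the tails $\Theta_m=\sum_{j\ge m}\vartheta_p(j)$ are square summable. That assumption gives $\Theta_m=O(m^{-1/2})$, so $\nu$ is bounded in $T$. Under it, Theorem 4.1 yields $A_T=O(T^{-1/2})$ even at $\delta=T^{-r}$, $0<r\le p/2-1$. In that range, the earlier paper imposes a stronger dependence condition and loses a logarithm.

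Next let the error be $\xi_t(x_t)$, where $\xi_t(\cdot)$ is a random field adapted to $(\mathcal F_t)_{t\in\mathbb Z}$. Suppose that $\xi_{t,j}(x)=\mathbb E_{t-j}\xi_t(x)$ has a version continuous in $x$, with $\xi_{t,0}=\xi_t$. Put $d_{t,j}=\xi_{t,j}-\xi_{t,j+1}$.

**Theorem 4.2** (State-dependent nonmartingale noise). *Let $p>2$, and suppose that for all $t$:*

1. *$\xi_{t,j}(x_1)\to0$ in probability as $j\to\infty$;*
2. *$\mathbb E_{t-j-1}|d_{t,j}(x)|^2\le\sigma_j^2$ and $\mathbb E_{t-j-1}|d_{t,j}(x)|^p\le\nu_j^p$ almost surely, for each $x$ and $j\ge0$;*
3. *$\xi_{t,j}(\cdot)$ is almost surely $\ell_j$-Lipschitz, for each $j\ge1$.*

*Here $\sigma_j,\nu_j,\ell_j$ are deterministic, with finite sums $\sigma,\nu,\Lambda$. If $\chi\le1/3$ and $3\Lambda^2\alpha\le L$, then for every $\delta\in(0,1)$, $A_T\le C_p\mathcal N_T(\sigma,\nu)$ with probability at least $1-\delta$.*

Martingale noise is the case where only $\sigma_0$ and $\nu_0$ are nonzero. The theorem therefore contains the main bound of Anonymous (2026). It also answers that paper's closing question for fields satisfying conditions 1–3. Appendix D proves Theorems 4.1 and 4.2.

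**Linear filters.** For $\xi_t=\sum_jc_j\varepsilon_{t-j}$ with centered iid innovations in $L^p$, take $\Lambda=0$, $\sigma=\|\varepsilon_0\|_{L^2}\sum_j|c_j|$ and $\nu=\|\varepsilon_0\|_{L^p}\sum_j|c_j|$. The full Nagaev bound holds for $c_j=(j+1)^{-\gamma}$ with any $\gamma>1$. This includes $1<\gamma\le3/2$, where Anonymous (2026, Proposition E.1) shows that no stationary $L^2$ coboundary decomposition exists.

**Markovian sampling.** Let $\xi_t(x)=\nabla f(x,Z_t)-\nabla F(x)$ be centered under the invariant law of a stationary chain $Z_t$. Suppose that it is bounded by $s$ and that each $\nabla f(\cdot,z)$ is $L$-Lipschitz. Let $\phi_j$ be the worst-case total variation distance to equilibrium after $j$ steps. For $j\ge1$, $|\xi_{t,j}|\le2s\phi_j$ and one may take $\ell_j=2L\phi_j$. Thus $\sum_j\phi_j<\infty$ suffices. An independent error satisfying (3) may be added, which changes only $\sigma_0$ and $\nu_0$.

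## 5 MOMENTUM RESONANCE AND OPTIMIZATION NOISE

On $L|x|^2/2$ started at zero, the gradient path is $-K\xi$. Here $(K\xi)_t=\sum_{s<t}k_{t-s}\xi_s$ and, with $o=1-\beta$,
$$k_0=0,\qquad k_1=ao,\qquad k_{j+1}=(1+\beta-ao)k_j-\beta k_{j-1}\quad(j\ge1).\tag{8}$$
For curvature $\lambda$ we write $K_\lambda$, and replace $a,\chi$ by $\lambda\alpha,\chi\lambda/L$. Thus $TQ_T(\lambda)=\|K_\lambda\xi\|^2$.

**Proposition 5.1** (Energy and gain of the response). *Let $a\le1$.*

*(i) The sequence $k_j$ is absolutely summable, and $a/2\le\sum_jk_j^2\le a$.*

*(ii) With $\hat k(\theta)=\sum_jk_je^{-ij\theta}$ and $s=1-\cos\theta$,*
$$\frac{a^2o^2}{|\hat k(\theta)|^2}=\{ao-(1+\beta)s\}^2+o^2s(2-s)=a^2o^2+2o^2(1-\chi)s+4\beta s^2.\tag{9}$$
*In particular, $\|K\|\le1$ when $\chi\le1$.*

*(iii) If $T\ge150\tau$, then $\sum_{j\le T/2}k_j^2\ge a/4$ and $\|K\|^2\ge(1+\chi)/32$. A noiseless run on this quadratic from gap $\Delta$ has $TA_T\ge\tau L\Delta/4$.*

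This accounts for the form of (4). The variance floor and the cost of one shock are set by the response energy, which has order $L\alpha$ for every momentum. The logarithmic term is set by the peak gain, which is large when $\chi$ is large.

## 6 DISCUSSION

For martingale noise and $T\ge150\tau$, the worst-case confidence cost of constant-step momentum is now known in all parameters, up to constants depending on $p$. For $\chi\le1/3$, a single quadratic also determines the worst case for each noise law separately, up to a transient and a constant factor.

Three limitations remain. For dependent noise and large $\chi$, the comparison (7) loses a factor $1+\chi$, and we do not know whether probabilistic structure can remove it. Theorem 4.2 needs deterministic Lipschitz bounds for the conditional means. We also do not claim that its dependence on mixing times is optimal.

## A CONDITIONAL MOMENTS: ENERGY AND STOPPING

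In the appendices $o=1-\beta$ and $\kappa=\beta/o$, so that $\chi=a(1+2\kappa)$. We use the standard inequality $|\nabla F(x)|^2\le2L\{F(x)-F_\star\}$.

### A.1 A DETERMINISTIC ENERGY INEQUALITY

Put $f_t=F(x_t)-F_\star$ and $\bar m_t=\beta m_{t-1}+oG_t$. Define
$$W_t=\frac{(1+2\chi)f_t}\alpha-\kappa\langle G_t,m_{t-1}\rangle+\chi\kappa|m_{t-1}|^2,$$
$$D_t=|G_t|^2+\frac\chi2|\bar m_t|^2,\qquad b_t=(1+\beta)\chi\bar m_t-G_t.$$
All three depend only on $x_t$ and $m_{t-1}$. Also $W_1=(1+2\chi)\Delta/\alpha\le2\tau L\Delta$.

**Lemma A.1** (Stored and dissipated energy). *If $a\le1$, then for arbitrary errors $W_t\ge0$ and*
$$W_{t+1}+D_t\le W_t+\langle b_t,\xi_t\rangle+4a|\xi_t|^2,\tag{10}$$
$$|b_t|^2\le(1+8\chi)D_t,\qquad |b_t|^2\le52aW_t.\tag{11}$$

*Proof.* Smoothness and (1) give
$$\langle G_t,m_t\rangle\le\frac{f_t-f_{t+1}}\alpha+\frac a2|m_t|^2,\qquad G_t+\xi_t=m_t+\kappa(m_t-m_{t-1}).$$
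Take the inner product of the identity with $m_t$, and use $2\langle m_t-m_{t-1},m_t\rangle\ge|m_t|^2-|m_{t-1}|^2$. For $E_t=f_t/\alpha+\kappa|m_{t-1}|^2/2$, this gives
$$E_{t+1}+\tfrac12|m_t|^2\le E_t+\langle\xi_t,m_t\rangle.$$
Next take the inner product with $G_t$, and use $\langle G_t,m_t\rangle\le\langle G_{t+1},m_t\rangle+a|m_t|^2$ in the term multiplied by $\kappa$. For $P_t=f_t/\alpha-\kappa\langle G_t,m_{t-1}\rangle$, this gives
$$P_{t+1}+|G_t|^2\le P_t-\langle G_t,\xi_t\rangle+\tfrac\chi2|m_t|^2.$$
Since $W_t=P_t+2\chi E_t$,
$$W_{t+1}+|G_t|^2+\tfrac\chi2|m_t|^2\le W_t-\langle G_t,\xi_t\rangle+2\chi\langle\xi_t,m_t\rangle.$$
Substitute $m_t=\bar m_t+o\xi_t$. The bounds $|m_t|^2\ge|\bar m_t|^2+2o\langle\bar m_t,\xi_t\rangle$ and $2\chi o\le4a$ prove (10).

The first inequality in (11) follows from $|b_t|\le|G_t|+2\chi|\bar m_t|$ and Cauchy–Schwarz. For the second, put $c=a\kappa\le\chi/2$. Then
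$$aW_t\ge\tfrac12|G_t|^2-c|G_t||m_{t-1}|+2c^2|m_{t-1}|^2\ge\tfrac14|G_t|^2+c^2|m_{t-1}|^2.$$
Moreover, $b_t=(1+\beta)^2c\,m_{t-1}+\{(1+\beta)^2a-1\}G_t$. Thus $|b_t|\le4c|m_{t-1}|+3|G_t|$, and Cauchy–Schwarz gives the constant $4^2+6^2=52$. □

### A.2 A CONCENTRATION INPUT

The following estimates go back to Fuk & Nagaev (1971). We include a proof of the form needed.

**Lemma A.2.** *Let $X_1,\dots,X_T$ be real and adapted, $0<u\le1/e$, $\ell=\log(1/u)$ and $y>0$. Suppose that $\sum_t\mathbb E_{t-1}|X_t|^q\le uy^q$ almost surely. Each conclusion below holds with probability at least $1-2u$.*

*(a) If $q>1$, $X_t\ge0$ and $\sum_t\mathbb E_{t-1}X_t\le v$, then $\sum_tX_t\le e^qv+2y$.*

*(b) If $q>2$, $\mathbb E_{t-1}X_t=0$ and $\sum_t\mathbb E_{t-1}X_t^2\le v$, then $\max_k\sum_{t\le k}X_t\le2\sqrt{e^qv\ell}+2y$.*

*Proof.* The variables $X_t'=X_t\mathbf 1\{X_t\le y\}$ all equal $X_t$ outside an event of probability at most $u$. Let $0<\theta\le\ell/y$ and $x\le y$.

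If $\theta x>q$, monotonicity of $e^s/s^q$ on $[q,\infty)$ gives $e^{\theta x}\le(x/y)^q/u$. If $\theta x\le q$, then $e^{\theta x}\le1+\theta x+e^q\theta^2x^2/2$, and also $e^{\theta x}\le1+e^q\theta x$ when $x\ge0$. In case (b), $\mathbb E_{t-1}X_t'\le0$. Hence, for every $k$,
$$\sum_{t\le k}\log\mathbb E_{t-1}e^{\theta X_t'}\le w+1,$$
where $w=e^q\theta v$ in case (a) and $w=e^q\theta^2v/2$ in case (b).

Apply Ville's inequality to the normalized exponential martingale. Except with probability $u$, it gives $\max_k\sum_{t\le k}X_t'\le(w+2\ell)/\theta$. Choose $\theta=\ell/y$ in (a), and $1/\theta=y/\ell+\sqrt{e^qv/(4\ell)}$ in (b). □

### A.3 PROOF OF THEOREM 2.1

If $\sigma=0$ or $\nu_p=0$, the noise vanishes and summing (10) proves the claim. Otherwise put
$$R=\min\{\nu_p^2(T/\delta)^{2/p},\,T\sigma^2/\delta\},\qquad J=T\sigma^2+\min\{\tau,T\}\sigma^2\log(e/\delta)+R,$$
so that $TB_T=\tau L\Delta+aJ$. For a deterministic level $U>0$, define
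$$S_k=W_{k+1}+\sum_{t\le k}D_t,\qquad I_t=\mathbf 1\Big\{\max_{0\le k<t}S_k\le U\Big\},\qquad X_t=I_t\langle b_t,\xi_t\rangle.$$
Both $I_t$ and $b_t$ are $\mathcal F_{t-1}$-measurable. When $I_t=1$, (11) gives $|b_t|^2\le52aU$ and
$$\sum_{s\le t}|b_s|^2\le(1+8\chi)\sum_{s<t}D_s+52aW_t\le52(1+\chi)S_{t-1}\le52a\tau U.$$
The indicators are nonincreasing, so almost surely
$$\sum_{t\le T}\mathbb E_{t-1}X_t^2\le52aU\min\{\tau,T\}\sigma^2,\qquad \sum_{t\le T}\mathbb E_{t-1}|X_t|^p\le T(52aU)^{p/2}\nu_p^p.$$

There is a constant $M$, depending only on $p$ and in particular not on $U$, such that with probability at least $1-\delta$,
$$\|\xi\|^2\le MJ,\qquad \max_{k\le T}\sum_{t\le k}X_t\le\sqrt{MaUJ}.\tag{12}$$
Indeed, suppose first that $R$ equals its first entry, and take $u=\delta/4$. Apply Lemma A.2(a) to $|\xi_t|^2$ with $q=p/2$ and $y=\nu_p^2(T/u)^{2/p}$. Apply Lemma A.2(b) to $X_t$ with $q=p$ and $y=\sqrt{52aU}\,\nu_p(T/u)^{1/p}$. If instead $R=T\sigma^2/\delta$, use Markov's inequality and Doob's maximal inequality, each with failure probability $\delta/2$.

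Now take $U=4W_1+20MaJ$ and work on the event (12). Suppose that $k\le T$ is the first index with $S_k>U$. Then $k\ge1$ and $I_1=\dots=I_k=1$. Summing (10) gives
$$S_k\le W_1+\sqrt{MaUJ}+4MaJ\le\tfrac12U+W_1+\tfrac92MaJ\le\tfrac34U,$$
which is impossible. Therefore $TA_T\le S_T\le U\le C_pTB_T$. □

## B QUADRATIC CALCULATIONS AND THE LOWER BOUND

### B.1 PROOF OF PROPOSITION 5.1

It suffices to take $d=1$ and $F(x)=Lx^2/2$, $F_\star=0$.

**Decay.** In a step without noise, $m_t=\bar m_t$ and $G_{t+1}=G_t-am_t$. Since $a^2\le\chi$, we have $G_{t+1}^2\le4D_t$. Using $a\kappa\le\chi/2$,
$$aW_{t+1}\le(1+\chi)G_{t+1}^2+\tfrac58\chi^2m_t^2\le6(1+\chi)D_t.$$
With (10), this gives $W_{t+1}\le6\tau(W_t-W_{t+1})$. Thus, if there is no noise from time $t$ onward,
$$W_{t+n}\le e^{-n/(7\tau)}W_t,\qquad \sum_{s\ge t}G_s^2\le W_t.\tag{13}$$

For $x_1=0$ and the single error $\xi_1=1$, we have $G_{j+1}=-k_j$, and (10) gives $W_2\le4a$. Consequently
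$$\sum_{j>n}k_j^2\le4ae^{-n/(7\tau)},\qquad \sum_{j>n}|k_j|\le43\sqrt{a\tau}\,e^{-n/(14\tau)}.\tag{14}$$
The second bound follows from the first by Cauchy–Schwarz on consecutive blocks of length $\lceil\tau\rceil\le2\tau$.

**Parts (i) and (ii).** Let $\gamma_0=\sum_jk_j^2$, $\gamma_1=\sum_jk_jk_{j+1}$ and $\phi=1+\beta-ao$. Multiplying (8) by $k_j$, or squaring it, and summing gives
$$(1+\beta)\gamma_1=\phi\gamma_0,\qquad \gamma_0=(\phi^2+\beta^2)\gamma_0-2\phi\beta\gamma_1+a^2o^2.$$
Hence $\gamma_0=a(1+\beta)/\{2(1+\beta)-ao\}\in[a/2,a]$.

Transforming (8) gives $\hat k(\theta)=ao/(e^{i\theta}-\phi+\beta e^{-i\theta})$, which is (9). Since $K$ is a finite section of convolution by $k$, we have $\|K\|\le\sup_\theta|\hat k(\theta)|$. This supremum is one when $\chi\le1$.

**Part (iii).** Let $n=\lfloor T/2\rfloor$, so that $n\ge74\tau$. By (14),
$$\sum_{j\le n}k_j^2\ge a/4,\qquad \sum_{j>n}|k_j|\le\sqrt{a\tau}/4.$$
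In (9), $s=0$ gives $|\hat k|^2=1$, and $s=ao/(1+\beta)$ gives $|\hat k|^2\ge\chi/2$. So some $\theta$ has $|\hat k(\theta)|^2\ge(1+\chi)/3=a\tau/3$. For $v_t=e^{i\theta t}$ and $t>n$,
$$|(Kv)_t|\ge(3^{-1/2}-\tfrac14)\sqrt{a\tau}\ge0.3\sqrt{a\tau}.$$
A real matrix has the same norm on real and complex vectors. Therefore $\|K\|^2\ge a\tau/32$.

A noiseless run has $x_t=x_1(k_t-\beta k_{t-1})/(ao)$. The formulas for $\gamma_0$ and $\gamma_1$ give
$$\sum_{t\ge1}G_t^2=\frac{2L\Delta\gamma_0}{a^2o^2}\Big(o^2+\frac{2\beta ao}{1+\beta}\Big)\ge L\Delta\Big(\frac1a+\kappa\Big)\ge\frac{\tau L\Delta}2.$$
By (13), the terms with $t>T$ contribute at most $2\tau L\Delta e^{-150/7}\le\tau L\Delta/4$. □

### B.2 PROOF OF THEOREM 2.2

It suffices to attain each of the four terms of (4) separately, and then use the instance for the largest one. Zero noise attains the transient, by Proposition 5.1(iii). For the other terms take $x_1=0$, so that $TA_T=\|K\xi\|^2$.

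**Variance floor.** Let $N$ be standard normal, and let the errors be iid copies of $sN$, where $s=\sigma/\|N\|_{L^p}$. They satisfy (3). The Gaussian quadratic form $Z=\|K\xi\|^2$ obeys $\mathbb EZ\ge s^2aT/8$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives
$$\Pr\{A_T\ge as^2/32\}\ge3/16>\delta.$$

**Logarithmic term.** Keep the same noise, and let $v$ be a top right singular vector of $K$. Then $Z\ge\|K\|^2\langle v,\xi\rangle^2$, and $\langle v,\xi\rangle$ has the law of $sN$. Use the Gaussian bound $\Pr\{|N|\ge z\}\ge e^{-z^2}/2$ at $z^2=\log(e/\delta)/4$. For $\delta\le1/8$, it gives
$$\Pr\Big\{A_T\ge\frac{a\tau s^2\log(e/\delta)}{128T}\Big\}\ge\tfrac12(\delta/e)^{1/4}>\delta.$$

**Rare shock.** We use the three-point law of Anonymous (2026), with its amplitude adjusted to both moment constraints. Put $r=4\delta/T$ and $h^2=\min\{\nu_p^2r^{-2/p},\sigma^2/r\}\ge R/4$, with $R$ as in Appendix A.3. Let $\xi_t=\pm h$ with probability $r/2$ each, and $\xi_t=0$ otherwise. This law satisfies (3).

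The event that there is exactly one shock, occurring by time $\lceil T/2\rceil$, has probability at least
$$\tfrac T2\,r(1-r)^{T-1}>2\delta(1-4\delta)\ge\delta.$$
On this event, $TA_T\ge h^2\sum_{j\le T/2}k_j^2\ge aR/16$. □

## C PATHWISE COMPARISON

### C.1 PROOF OF THEOREM 3.1

**The envelope.** Put $\lambda=L/\rho$. The function $v\mapsto F(z+v)-\lambda|v|^2/2$ is strongly concave. Let $v(z)$ be its maximizer and $\Phi(z)$ its maximum. The optimality condition and the envelope theorem give
$$\nabla\Phi(z)=\lambda v(z)=\nabla F(z+v(z)).\tag{15}$$
Subtracting the optimality conditions at two points gives $(\lambda-L)|v(z)-v(z')|\le L|z-z'|$. Hence $\nabla\Phi$ is $L/(1-\rho)$-Lipschitz. Also $\Phi\ge F\ge F_\star$, and smoothness of $F$ gives
$$\Phi(x_1)-F_\star\le\Delta+\frac{|\nabla F(x_1)|^2}{2(\lambda-L)}\le\frac\Delta{1-\rho}.$$

**Comparison at one time.** Let $\tilde x_t,\tilde m_t$ be the run on $\lambda|x|^2/2$. Put
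$$z_t=x_t-\tilde x_t,\qquad w_t=\lambda\tilde x_t,\qquad e_t=G_t-w_t,\qquad h_t=\nabla\Phi(z_t).$$
Since $G_t=\nabla F(z_t+\tilde x_t)$, equation (15) implies
$$|G_t-h_t|\le L|\tilde x_t-v(z_t)|=\rho|w_t-h_t|.$$
In particular, $|e_t|\le(1+\rho)|w_t-h_t|$. Therefore
$$\begin{aligned}|G_t|^2-|w_t|^2&=2\langle h_t,e_t\rangle+|G_t-h_t|^2-|w_t-h_t|^2\\&\le2\langle h_t,e_t\rangle-\frac{1-\rho}{1+\rho}|e_t|^2.\end{aligned}\tag{16}$$

**Summation.** The difference $r_t=m_t-\tilde m_t$ satisfies
$$r_t=\beta r_{t-1}+oe_t,\qquad r_0=0,\qquad z_{t+1}=z_t-\alpha r_t.$$
The errors $\xi_t$ have cancelled. The averaging weights sum to at most one, so $\|r\|\le\|e\|$.

The usual virtual iterate (see Yan et al., 2018), $y_t=z_t-\alpha\kappa r_{t-1}$, obeys $y_1=x_1$ and $y_{t+1}=y_t-\alpha e_t$. Smoothness of $\Phi$ gives
$$\langle h_t,e_t\rangle\le\frac{\Phi(y_t)-\Phi(y_{t+1})}\alpha+\frac a{1-\rho}\Big(\frac{|e_t|^2}2+\kappa|r_{t-1}||e_t|\Big).$$
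Sum over $t$, apply Cauchy–Schwarz, and use $a(1+2\kappa)=\chi$. Together with (16), this yields
$$\|G\|^2-\|w\|^2\le\frac{2\Delta}{(1-\rho)\alpha}+\Big(\frac\chi{1-\rho}-\frac{1-\rho}{1+\rho}\Big)\|e\|^2.$$
The last coefficient is nonpositive by assumption, and $\|w\|^2=TQ_T(\lambda)$. This proves the first inequality in (6).

**Changing the curvature.** A run of (1) started at zero has position path $-\mathsf Jg$, where $g$ is its path of noisy gradients and $\mathsf J$ is a fixed strictly lower triangular map. Thus $K_\lambda=\lambda\mathsf J(I+\lambda\mathsf J)^{-1}$. The resolvent identity gives
$$K_\lambda=\rho^{-1}\{I-(1-\rho)K_\lambda\}K_L.$$
Since $\chi\le1/3\le\rho$, we have $\lambda\alpha\le\chi\lambda/L\le1$. Proposition 5.1(ii) then gives $\|K_\lambda\|\le1$, and the second inequality in (6) follows. □

### C.2 PROOF OF PROPOSITION 3.2

Let $\tilde x_t$ be the quadratic run with $\lambda=L$. Then $z_t=x_t-\tilde x_t$ is a run of (1) on $F$, started at $x_1$, with errors
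$$e_t'=G_t-\nabla F(z_t)-L\tilde x_t,\qquad |e_t'|\le2L|\tilde x_t|.$$
Apply Lemma A.1 to this run. By (11), $\langle b_t,e_t'\rangle\le D_t/2+(1+8\chi)|e_t'|^2/2$. Summing (10) and using $a\le\chi$ gives
$$\sum_{t\le T}|\nabla F(z_t)|^2\le2W_1+4(1+16\chi)TQ_T(L).$$
Now $|G_t|^2\le2|\nabla F(z_t)|^2+2L^2|\tilde x_t|^2$ proves (7).

For the converse, take $F(x)=Lx^2/4$, $x_1=0$ and $\xi_t=\cos(\theta t)$, where $1-\cos\theta=ao/\{2(1+\beta)\}$. By (9), the squared gain at $\theta$ is at least $\chi/4$ for curvature $L/2$, and at most $4$ for curvature $L$. Both impulse responses are summable. Hence $A_T$ and $Q_T(L)$ converge to one half of the respective squared gains, and their ratio converges to at least $\chi/16$. □

## D DEPENDENT NOISE

In this appendix $\chi\le1/3$ and $K=K_{3L}$. Theorem 3.1 and Proposition 5.1 give
$$\|G\|\le\sqrt{3\Delta/\alpha}+\|K\xi\|,\qquad \|K\|\le1,\qquad \|K^{(t)}\|^2\le3a,\tag{17}$$
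where $K^{(t)}:\mathbb R^d\to(\mathbb R^d)^T$ is the $t$th block column of $K$. Define
$$\psi_u(\sigma,\nu)=\sigma\sqrt{aT}+\sigma\sqrt{\log(e/u)}+\nu\sqrt a\,(T/u)^{1/p}.$$
Then $\Delta/\alpha+\psi_\delta(\sigma,\nu)^2\le3T\mathcal N_T(\sigma,\nu)$.

### D.1 SUMMING TAIL BOUNDS

The next lemma is a form of the subadditivity of integrated quantiles, a device also used by Rio (2017).

**Lemma D.1.** *Let $Z_j\ge0$ be arbitrarily dependent, with $\Pr\{Z_j>C\psi_u(\sigma_j,\nu_j)\}\le u$ for all $u\in(0,1)$. Then*
$$\Pr\Big\{\sum_jZ_j>2C\psi_\delta\Big(\sum_j\sigma_j,\sum_j\nu_j\Big)\Big\}\le\delta.$$

*Proof.* Put $c_j=C\psi_\delta(\sigma_j,\nu_j)$. For $s\ge1$ we have $\psi_{\delta/s^2}\le s\psi_\delta$, so $\Pr\{Z_j>sc_j\}\le\delta/s^2$. Integration gives $\mathbb E(Z_j-c_j)_+\le\delta c_j$. Apply Markov's inequality to $\sum_j(Z_j-c_j)_+$, and use linearity of $\psi_\delta$. □

### D.2 PROOF OF THEOREM 4.1

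We use two published inequalities in a Euclidean space. For martingale differences and $q\ge2$,
$$\Big\|\sum_iY_i\Big\|_{L^q}\le C_q\Big(\sum_i\|Y_i\|_{L^q}^2\Big)^{1/2},\qquad C_2=1\tag{18}$$
(see Pinelis, 1994). For independent centered $Y_i\in L^p$, put $V=\sup_{\|f\|=1}\sum_i\mathbb E\langle f,Y_i\rangle^2$. Einmahl & Li (2008, Theorem 4) give, for $z>0$,
$$\Pr\Big\{\Big\|\sum_iY_i\Big\|\ge2\,\mathbb E\Big\|\sum_iY_i\Big\|+z\Big\}\le e^{-z^2/(3V)}+C_pz^{-p}\sum_i\mathbb E\|Y_i\|^p.\tag{19}$$
Neither constant depends on the dimension. The decomposition below follows the finite-memory approximations of Liu et al. (2013) and Wu & Wu (2016).

Put
$$\eta_{t,j}=\mathbb E(\xi_t\mid\varepsilon_{t-j},\dots,\varepsilon_t)-\mathbb E(\xi_t\mid\varepsilon_{t-j+1},\dots,\varepsilon_t),$$
where the second term is zero for $j=0$. Conditional Jensen gives $\|\eta_{t,j}\|_{L^q}\le\vartheta_q(j)$. Martingale convergence and $\sigma<\infty$ give $\xi_t=\sum_j\eta_{t,j}$, with absolute convergence almost surely. For fixed $j$, the $\eta_{t,j}$ are martingale differences in reversed time, relative to $\sigma(\varepsilon_s:s\ge t-j)$.

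Fix $n\ge0$, and set
$$\mathcal J_n=\{j:2^n\le j+1<2^{n+1}\},\qquad \theta_{n,q}=\sum_{j\in\mathcal J_n}\vartheta_q(j),\qquad N_n=\min\{2^{n+1},T\}.$$
Cut $\{1,\dots,T\}$ into consecutive blocks $\mathcal I_i$ of length $N_n$, the last possibly shorter. Define
$$Y_i=\sum_{j\in\mathcal J_n}\sum_{t\in\mathcal I_i}K^{(t)}\eta_{t,j}.$$
The odd-indexed $Y_i$ depend on disjoint sets of innovations and are therefore independent. The same holds for the even-indexed ones.

Apply (18) in $t$ and Minkowski's inequality in $j$. With (17), this gives
$$\sum_i\mathbb E\|Y_i\|^2\le3aT\theta_{n,2}^2,\qquad \sum_i\mathbb E\|Y_i\|^p\le C_pa^{p/2}TN_n^{p/2-1}\theta_{n,p}^p.$$
For a unit path $f$, the same argument gives
$$\sum_i\mathbb E\langle f,Y_i\rangle^2\le\theta_{n,2}^2\sum_t|(K^\top f)_t|^2\le\theta_{n,2}^2.$$
Apply (19) to each parity class, bounding the expected norm by the square root of its second moment. For $Z_n=\|\sum_iY_i\|$ and all $u\in(0,1)$, we obtain
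$$\Pr\big\{Z_n>C_p\psi_u(\theta_{n,2},N_n^{1/2-1/p}\theta_{n,p})\big\}\le u.$$

Finally, $\|K\xi\|\le\sum_nZ_n$, and $N_n\le2\min\{j+1,T\}$ for $j\in\mathcal J_n$. Lemma D.1 gives $\|K\xi\|\le C_p\psi_\delta(\sigma,\nu)$ with probability at least $1-\delta$. Substitution in (17) completes the proof. □

### D.3 PROOF OF THEOREM 4.2

**Decomposition.** Set $x_s=x_1$ for $s\le1$. We evaluate each projection at a delayed iterate, as is customary for dependent sampling (Duchi et al., 2012):
$$d_t^{\,j}=d_{t,j}(x_{t-j}),\qquad r_t=\sum_{j=1}^{t-1}\{\xi_{t,j}(x_{t-j+1})-\xi_{t,j}(x_{t-j})\}.$$
The point $x_{t-j}$ is $\mathcal F_{t-j-1}$-measurable. For fixed $j$, the sequence $d^{\,j}$ therefore satisfies (3) relative to $(\mathcal F_{t-j})_t$, with constants $\sigma_j,\nu_j$. To justify the substitution, approximate $x_{t-j}$ by countably valued $\mathcal F_{t-j-1}$-measurable variables. Continuity, uniform integrability and conditional Fatou then pass the centering and moment bounds to the limit.

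For $N\ge t$, telescoping gives
$$\xi_t(x_t)=\sum_{j=0}^Nd_t^{\,j}+r_t+\xi_{t,N+1}(x_1).$$
The last term tends to zero by condition 1. The series converges absolutely almost surely, because $\sum_j\sigma_j<\infty$. Hence the realized error path is $\xi=d+r$, where $d=\sum_jd^{\,j}$.

**Absorbing the remainder.** Condition 3 gives $|r_t|\le\alpha\sum_{j<t}\ell_j|m_{t-j}|$. By Young's convolution inequality,
$$\|r\|\le\Lambda\alpha\|m\|\le\Lambda\alpha(\|G\|+\|d\|+\|r\|).$$
The stepsize assumptions imply $\Lambda\alpha\le\sqrt{a/3}\le1/3$. Therefore $\|r\|\le\|G\|/2+\sqrt a\,\|d\|$. Using $\|Kr\|\le\|r\|$ in (17), we obtain
$$\|G\|\le2\sqrt{3\Delta/\alpha}+2\sum_jZ_j,\qquad Z_j=\|Kd^{\,j}\|+\sqrt a\,\|d^{\,j}\|.\tag{20}$$

**Concentration.** Apply Theorem 2.1 to the objective $3L|x|^2/2$, started at zero and driven by $d^{\,j}$. Its parameters satisfy $3a\le1$ and $3\chi\le1$. Thus, for every $u\in(0,1)$,
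$$\|Kd^{\,j}\|\le C_p\psi_u(\sigma_j,\nu_j)$$
except with probability $u/2$. Lemma A.2(a), applied to $|d_t^{\,j}|^2$, gives the same bound for $\sqrt a\,\|d^{\,j}\|$, also except with probability $u/2$.

Lemma D.1 now gives $\sum_jZ_j\le C_p\psi_\delta(\sigma,\nu)$ with probability at least $1-\delta$. Squaring (20) and dividing by $T$ proves the theorem. □
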